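\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Loc}{\mathsf{L}}
\newcommand{\Mp}{\mathsf{M}}
\newcommand{\tcr}{\mathsf{TCR}}
\newcommand{\Sq}{\mathcal{S}_{\mathrm{QBX}(q,N)}}
\newcommand{\far}{^{\mathrm{far}}}
\newcommand{\close}{^{\mathrm{close}}}

\title{A Single-Series Proof of the Error Bound for\\
Fast Quadrature by Expansion in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GIGAQBX algorithm of Wala and Kl\"ockner evaluates layer potentials by
combining Quadrature by Expansion (QBX) with a Fast Multipole Method (FMM). Its
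accuracy theorem bounds the error due to acceleration for the Laplace single
layer potential in two dimensions, in exact arithmetic and for target
confinement factors $0\le t_f<6-2\sqrt2$. In this paper, we give a simpler proof
of that theorem under the same hypotheses. Every truncation in the algorithm
deletes terms from one power series with nonnegative coefficients, and the
binomial theorem bounds the deleted terms by two geometric tails. This yields one
short lemma that covers all interaction types and needs no prior FMM error
estimate. The resulting bound has an explicit constant, does not depend on the
QBX order $q$, and improves on the original by a factor of at least
$(p+1)(q+1)$ for that constant, where $p$ is the FMM order.
\end{abstract}

\section{Introduction}

Solving a boundary value problem by an integral equation method requires
evaluating layer potentials on and near the boundary. For the Laplace equation in
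the plane, the basic example is the single layer potential of a real density
$\mu$ on a curve $\Gamma$,
\[
  \mathcal S\mu(x)=-\frac1{2\pi}\int_\Gamma \mu(y)\log|x-y|\,ds(y).
\]
Quadrature by Expansion (`QBX')~\cite{qbx} avoids the singularity of the
integrand by evaluating a Taylor polynomial of the potential about a center off
the curve. The Fast Multipole Method (`FMM')~\cite{gr,cgr} can supply these
polynomials quickly, as Rachh, Kl\"ockner and O'Neil demonstrated~\cite{rko}. The
classical FMM estimates do not directly cover this use, since they concern values
of the potential and not its truncated expansions.

Wala and Kl\"ockner~\cite{wk2d} designed a variant of the FMM, called GIGAQBX,
for which they could bound the error due to acceleration. With FMM order $p$ and
QBX order $q$, their main theorem~\cite[Theorem~7]{wk2d} gives a bound
proportional to $(q+1)\rho^{p+1}$, where $\rho<1$ depends only on how far an
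expansion disk may protrude from its box. The proof uses three lemmas, one for
each chain of translations. Each lemma bounds a remainder on a disk, converts the
bound into estimates of $q+1$ Taylor coefficients by Cauchy's inequality, and
adds these up. The third lemma invokes the other two through an auxiliary
expansion.

The same authors later extended the algorithm to three dimensions~\cite{wk3d} and
gave two further analyses~\cite{wkloc}. The first multiplies a known point-target
error bound by the Lebesgue constant of a Fourier projection, which in the plane
grows like $\log q$ \cite[Lemma~3.2 and Remark~3.3]{wkloc}. That step is brief,
but it takes both the Lebesgue constant and the point-target bound for each chain
as inputs. The second analysis works with the addition theorems for solid
harmonics and removes the dependence on $q$ in three dimensions. The existence of
$q$-independent bounds is thus their discovery.

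This contribution proves the two-dimensional theorem from the logarithmic series
and the binomial theorem. A single estimate, Lemma~\ref{lem:chain}, treats all
three chains. It does not rely on point-target bounds, which it contains as a
special case, and the passage from points to QBX expansions takes one inequality.
For $0\le t_f<6-2\sqrt2$, in the notation of Section~\ref{sec:algorithm}, we
obtain
\[
  |\text{acceleration error}|\le\frac{A}{\pi(p+1)}\,\frac{\rho^{p+1}}{1-\rho},
\]
where $A$ is the total absolute source strength. This implies both assertions of
the original theorem. We do not address the truncation and quadrature errors of
QBX itself, rounding errors, or the cost analysis of~\cite{wk2d}.

The tools are classical. The argument is an instance of Cauchy's method of
majorants, and the coefficients of our series are, up to sign and scaling, the
multipole-to-local matrix of Greengard and Rokhlin~\cite{gr}; see
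also~\cite{sp}. For point targets, Engblom~\cite{engblom} treats multipole and
local expansions as Taylor polynomials in the two arguments of the kernel, sums a
positive majorant, and arrives at the same two convergence ratios as
Lemma~\ref{lem:chain}. Binomial bounds for recentering appear in the stability
analysis of the FMM~\cite{cx}. What we add is the observation that all the
truncations in GIGAQBX, including the last one, can be read off one series, so
that no intermediate expansion needs an estimate of its own. The algorithm and
its separation geometry are those of~\cite{wk2d}.

\section{Overview and Motivation}\label{sec:overview}

\subsection{Quadrature by Expansion}

We identify $\mathbb R^2$ with $\mathbb C$ and write $\phi_y(x)=\log(x-y)$. Any
local branch will do, because a change of branch adds an imaginary constant that
disappears when real parts are taken. For $f$ analytic near $c$, the \emph{local
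expansion} of order $q$ is
\[
  \Loc_c^q f(x)=\sum_{k=0}^q\frac{f^{(k)}(c)}{k!}(x-c)^k .
\]
Let $y_1,\dots,y_N\in\Gamma$ be quadrature nodes (`sources') with weights
$w_1,\dots,w_N$. Each target $x$ lies in a closed expansion disk
$\overline B(c,r)$ whose center is not a source, and unaccelerated QBX returns
\begin{equation}\label{eq:qbx}
  \Sq\mu(x)=-\frac1{2\pi}\Re\sum_{k=1}^N w_k\mu(y_k)\,\Loc_c^q\phi_{y_k}(x).
\end{equation}
A target that does not need QBX is included by taking $c=x$ and $r=0$. We put
$A=\sum_{k=1}^N|w_k\mu(y_k)|$.

\subsection{Truncation as Deletion of Terms}

An FMM passes the field of a source $y$ through a multipole center $s$, a local
center $t$, and finally the QBX center $c$. Accordingly,
\[
  x-y=(t-s)-(y-s)-(t-c)-(c-x).
\]
Expand $\log(x-y)$ in powers of the last three differences. The multipole
expansion limits the degree in $y-s$. The local expansion limits the joint degree
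in $t-c$ and $c-x$. The QBX expansion limits the degree in $c-x$. None of the
three alters a term that it keeps. The acceleration error is therefore a
subseries, and in bounding it by absolute values we may simply forget the
restriction imposed by $q$.

\section{Analysis of Translation Operators}\label{sec:analysis}

\subsection{Analytical Preliminaries}\label{sec:prelim}

The \emph{multipole expansion} of order $m$ about $s$ is the Taylor polynomial of
$\log(x-y)$ in the variable $y$,
\[
  \Mp_s^m\phi_y(x)=\log(x-s)-\sum_{i=1}^m\frac1i\Bigl(\frac{y-s}{x-s}\Bigr)^i .
\]
We let $\Mp_s^\infty$ and $\Loc_t^\infty$ denote the identity, so that order
$\infty$ means that a step is skipped.

Shifts between tree levels at a fixed order $p$ are exact. A multipole expansion
is stored through the moments $(y-s)^i$, $0\le i\le p$, and its shift to $s'$
computes the moments $(y-s')^i$, $0\le i\le p$, from these by the binomial
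theorem. The shift of a local expansion rewrites a polynomial of degree at most
$p$ about a new center. Only the last multipole center and the first local center
of a chain therefore affect its result.

For $|u|+|v|<1$ we have the absolutely convergent series
\begin{equation}\label{eq:series}
  -\log(1-u-v)=\sum_{k\ge1}\frac{(u+v)^k}{k}=\sum_{i,j\ge0}\gamma_{ij}u^iv^j,
  \qquad \gamma_{ij}=\gamma_{ji}\ge0,
\end{equation}
where $\gamma_{00}=0$ and otherwise $\gamma_{ij}=\binom{i+j}{i}/(i+j)$. Since
$1-u-v=(1-v)\bigl(1-\frac{u}{1-v}\bigr)$, the terms of degree $i\ge1$ in $u$ add
up to $\frac1i\bigl(\frac u{1-v}\bigr)^i$. Hence
\begin{equation}\label{eq:tail}
  \sum_{i>m}\sum_{j\ge0}\gamma_{ij}u^iv^j=\tau_m\Bigl(\frac u{1-v}\Bigr),
  \qquad\text{where}\quad
  \tau_m(\theta)=\sum_{i>m}\frac{\theta^i}{i},\quad \tau_\infty=0 .
\end{equation}

\subsection{One Estimate for All Translation Chains}

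\begin{lemma}[Truncating a chain of expansions]\label{lem:chain}
Let $y,s,t,c,x\in\mathbb C$ and $r_s,r_t,R\ge0$ satisfy
\begin{equation}\label{eq:geometry}
  |y-s|\le r_s,\qquad |t-c|+|c-x|\le r_t,\qquad r_s+r_t<R\le|t-s|.
\end{equation}
Then for all $m,n\in\{0,1,\dots,\infty\}$ and all integers $q\ge0$,
\[
  \bigl|\Loc_c^q\phi_y(x)-\Loc_c^q\Loc_t^n\Mp_s^m\phi_y(x)\bigr|
  \le\tau_m\Bigl(\frac{r_s}{R-r_t}\Bigr)+\tau_n\Bigl(\frac{r_t}{R-r_s}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $u=(y-s)/(t-s)$ and $v=(t-x)/(t-s)$. Then $x-y=(t-s)(1-u-v)$, so
$\phi_y(x)=\log(t-s)-\sum\gamma_{ij}u^iv^j$. The term $(i,j)$ is a monomial of
degree $i$ in $y-s$ and degree $j$ in $x-t$. Thus $\Mp_s^m$ keeps the terms with
$i\le m$, and $\Loc_t^n$ keeps those with $j\le n$:
\begin{equation}\label{eq:deleted}
  \phi_y(x)-\Loc_t^n\Mp_s^m\phi_y(x)
  =-\sum_{i>m\text{ or }j>n}\gamma_{ij}u^iv^j .
\end{equation}
As a function of $x$, this series converges locally uniformly on the disk
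$|x-t|<R-r_s$, which contains $c$. We may therefore apply $\Loc_c^q$ term by
term. By the binomial theorem,
\begin{equation}\label{eq:binomial}
  \bigl|\Loc_c^q\bigl[(t-x)^j\bigr]\bigr|
  =\Bigl|\sum_{k\le\min(q,j)}\binom jk(t-c)^{j-k}(c-x)^k\Bigr|\le r_t^{\,j}.
\end{equation}
The error is consequently at most the sum of $\gamma_{ij}(r_s/R)^i(r_t/R)^j$ over
$i>m$ plus the same sum over $j>n$. By~\eqref{eq:tail} and the symmetry of
$\gamma_{ij}$, these are the two stated terms.
\end{proof}

\begin{remark}
Under the hypotheses~\eqref{eq:geometry}, the lemma is sharp to within a factor
of two for all $m$, $n$ and $q$. For $s=0$, $y=r_s$, $t=R$ and $c=x=R-r_t$, all
terms of the sum in~\eqref{eq:deleted} are nonnegative, so the error is at least
the larger of the two tails.
\end{remark}

\section{The GIGAQBX Algorithm}\label{sec:algorithm}

We recall the algorithm from~\cite[Section~4]{wk2d} to the extent needed to
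specify its output.

\subsection{Tree and Interaction Lists}

The boxes are the closed squares of an adaptive quadtree. A box $b$ has center
$z_b$ and half-width $|b|$. Given a \emph{target confinement factor} $t_f\ge0$,
the \emph{target confinement region} $\tcr(b)$ is the closed square with center
$z_b$ and half-width $(1+t_f)|b|$. It contains the regions of all descendants of
$b$. Each source is owned by one leaf that contains it. Each expansion disk is
owned by one box $b$, not necessarily a leaf, with
\[
  c\in b,\qquad \overline B(c,r)\subseteq\tcr(b).
\]
Two boxes of the same level are \emph{$2$-colleagues} if their centers are at
$\ell^\infty$ distance at most $4|b|$, where $b$ is either box. Otherwise that
distance is at least $6|b|$. We write $T_b$ for the set of $2$-colleagues of $b$,
including $b$.

\begin{definition}[Adequate separation]
We write $d\prec\tcr(b)$ if the $\ell^\infty$ distance between $d$ and $\tcr(b)$
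is at least $2|d|$. We write $\tcr(b)\prec d$ if this distance is at least
$2(1+t_f)|b|$.
\end{definition}

Both relations are \emph{monotone}: they remain true when the box on the left is
replaced by a descendant.

\begin{definition}[Interaction lists]
The lists of a box $b$ are as follows.
\begin{itemize}
\item \textbf{List 1}, $U_b$, contains the leaves that meet $b$.
\item \textbf{List 2}, $V_b$, contains the children of $2$-colleagues of the
  parent of $b$ that are not in $T_b$.
\item \textbf{List 3}, $W_b$, contains the maximal boxes among those proper
  descendants of members of $T_b$ that do not meet $b$. Among the members of
  $W_b$ and their descendants, the maximal boxes $d$ with $d\prec\tcr(b)$ form
  $W_b\far$, and the leaves $d$ with $d\not\prec\tcr(b)$ form $W_b\close$.
\item \textbf{List 4}, $X_b$, contains the leaves $d$ that do not meet $b$ and
  either lie in $T_b$, or are $2$-colleagues of a proper ancestor of $b$ and meet
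  the parent of $b$. The list $X_b\close$ contains those $d$ in List~4 of $b$ or
  of an ancestor for which $\tcr(b)\not\prec d$. The list $X_b\far$ contains
  those $d$ in $X_b$, or in List~4 close of the parent of $b$, for which
  $\tcr(b)\prec d$.
\end{itemize}
\end{definition}

\subsection{Output of the Algorithm}\label{sec:output}

Multipole expansions of order $p$ are formed at the leaves and shifted upward.
Each box $b'$ receives a local expansion of order $p$ from the multipoles of
$V_{b'}$ and the sources in $X_{b'}\far$, and these local expansions are shifted
downward and accumulated. The order $q$ expansion at a center $c$ owned by $b$ is
then assembled from the local expansion of $b$, the multipoles of $W_b\far$, and
the sources in $U_b\cup W_b\close\cup X_b\close$. We denote the resulting
approximation of~\eqref{eq:qbx} by $\mathcal G_p[\Sq\mu(x)]$.

The lists deliver every source to $c$ exactly once. This bookkeeping property is
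used without proof in~\cite{wk2d}, and we verify it in Appendix~\ref{app:once}.
Since shifts are exact, the algorithm either computes the term
$\Loc_c^q\phi_y(x)$ of~\eqref{eq:qbx} directly or replaces it by one of
\begin{equation}\label{eq:routes}
\begin{aligned}
  &\Loc_c^q\Loc_{z_{b'}}^p\Mp_{z_d}^p\phi_y(x), && y\in d\in V_{b'},\\
  &\Loc_c^q\Mp_{z_d}^p\phi_y(x), && y\in d\in W_b\far,\\
  &\Loc_c^q\Loc_{z_{b'}}^p\phi_y(x), && y\in d\in X_{b'}\far,
\end{aligned}
\end{equation}
where $b'$ is $b$ or an ancestor of $b$.

\subsection{Accuracy of the Computed Potential}

\begin{theorem}\label{thm:main}
Let $0\le t_f<6-2\sqrt2$, and set
\[
  \alpha=\frac{t_f+\sqrt2}{6-\sqrt2},\qquad
  \rho=\max\Bigl(\frac{\sqrt2}3,\alpha\Bigr)<1 .
\]
In exact arithmetic, for all orders $p,q\ge0$ and every target $x$,
\begin{equation}\label{eq:main}
  E:=\bigl|\Sq\mu(x)-\mathcal G_p[\Sq\mu(x)]\bigr|
  \le\frac{A}{\pi(p+1)}\,\frac{\rho^{p+1}}{1-\rho}.
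\end{equation}
In particular, both assertions of~\cite[Theorem~7]{wk2d} hold with the absolute
constant $C=2/\pi$:
\[
  E\le\frac{CA(q+1)}{1-\alpha}\,\rho^{p+1},
  \qquad\text{and}\qquad
  E\le CA(q+1)\,2^{-p}\quad\text{if } t_f\le3-3/\sqrt2 .
\]
\end{theorem}

\begin{proof}
Let $b$ own the disk $\overline B(c,r)$ of $x$. Let $b'$ be $b$ or an ancestor,
and put $h=|b'|$ and $\delta=|c-z_{b'}|_\infty$. Since $c\in b'$ and the disk
lies in $\tcr(b')$, we have $\delta\le h$ and $\delta+r\le(1+t_f)h$. Hence
\[
  |z_{b'}-c|+|c-x|\le\sqrt2\,\delta+r\le(\sqrt2+t_f)h .
\]
We apply Lemma~\ref{lem:chain} to the three expressions~\eqref{eq:routes} with
the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\toprule
List & $(m,n)$ & $s$ & $t$ & $r_s$ & $r_t$ & $R$\\
\midrule
2     & $(p,p)$      & $z_d$ & $z_{b'}$ & $\sqrt2\,h$   & $(\sqrt2+t_f)h$ & $6h$\\
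3 far & $(p,\infty)$ & $z_d$ & $c$      & $\sqrt2\,|d|$ & $r$             & $3|d|+r$\\
4 far & $(\infty,p)$ & $y$   & $z_{b'}$ & $0$           & $(\sqrt2+t_f)h$ & $3(1+t_f)h$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, $R\le|t-s|$ because $d$ and $b'$ have the same level and are
not $2$-colleagues. In the second, $d\prec\tcr(b)$ keeps the whole disk at
distance at least $3|d|$ from $z_d$. In the third, $R\le|t-s|$ follows from
$\tcr(b')\prec d$. Every row has $r_s+r_t<R$, the first by the hypothesis on
$t_f$. The ratios belonging to finite orders are
\[
  \text{List 2: }\frac{\sqrt2}{6-\sqrt2-t_f}\text{ and }\alpha;\qquad
  \text{List 3 far: }\frac{\sqrt2}3;\qquad
  \text{List 4 far: }\frac{\sqrt2+t_f}{3(1+t_f)}\le\frac{\sqrt2}3 .
\]
The first of these is at most $\alpha$, since it is less than $1$ and becomes
$\alpha$ when $t_f$ is added to its numerator and denominator. Each term
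$\Loc_c^q\phi_y(x)$ is therefore computed with error at most
\[
  2\tau_p(\rho)\le\frac{2\rho^{p+1}}{(p+1)(1-\rho)} .
\]
Summing with the weights $|w_k\mu(y_k)|/(2\pi)$ gives~\eqref{eq:main}. The last
two assertions follow because $1-\rho\ge(1-\alpha)/2$, and because $\rho\le1/2$
when $t_f\le3-3/\sqrt2$.
\end{proof}

\section{Conclusions and Future Work}

We have derived the two-dimensional GIGAQBX error bound, over its full parameter
range, from one lemma on one power series. The factor $q+1$ in the original bound
comes from estimating the QBX coefficients separately, and it disappears when
they are summed together as in~\eqref{eq:binomial}.

The proof of the lemma uses only that the coefficients are nonnegative and that
their tails can be summed. Appendix~\ref{app:3d} shows that it carries over to
the three-dimensional Laplace kernel without any identities for spherical
harmonics. Although the lemma is sharp for disks up to a factor of two, we do not
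claim that $\rho$ is optimal for square boxes. Determining the best rate in that
geometry is a natural next step.

\appendix

\section{Each Source Is Counted Once}\label{app:once}

Let $b_0,\dots,b_J=b$ be the path from the root to the box that owns a center.
Let $d_0,\dots,d_K=d$ be the path to the leaf that owns a source. The source
reaches the center once for each true statement among
\[
  d\in U_b,\quad d_l\in V_{b_l},\quad d_l\in W_b\far,\quad d\in W_b\close,\quad
  d\in X_{b_l}\far,\quad d\in X_b\close,
\]
with $l$ ranging over the levels. We show that exactly one is true.

Put $L=\min(J,K)$. A List~3 statement requires $K>J$, and a List~4 statement
requires $K\le J$. Every statement other than those for List~2 requires
$d_L\in T_{b_L}$. Parents of $2$-colleagues are $2$-colleagues, and $d_0=b_0$.
Hence, if $d_L\notin T_{b_L}$, there is exactly one $l$ with $d_l\in V_{b_l}$,
and we are done.

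Now suppose $d_L\in T_{b_L}$, which excludes List~2. If $d$ meets $b$, then every
$d_i$ meets every $b_j$, and only $d\in U_b$ holds. Otherwise $d\notin U_b$, and
two cases remain.

\emph{Case $K>J$.} Exactly one $d_l$ lies in $W_b$, namely the first with $l>J$
that does not meet $b$. If $d_i\prec\tcr(b)$ for some $i\ge l$, then the first
such $d_i$ is the only box of the path in $W_b\far$, and $d\notin W_b\close$ by
monotonicity. If there is no such $i$, then only $d\in W_b\close$ holds.

\emph{Case $K\le J$.} We have $d\in X_{b_l}$ for exactly one $l$, namely the
first $l\ge K$ for which $b_l$ does not meet $d$. If $\tcr(b_j)\prec d$ for some
$j\ge l$, then $d\in X_{b_j}\far$ for the first such $j$. By monotonicity, $d$
then lies in no other List~4 far along the path and not in $X_b\close$. If there
is no such $j$, then only $d\in X_b\close$ holds.

\section{The Same Argument in Three Dimensions}\label{app:3d}

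This appendix is not needed for Theorem~\ref{thm:main}. It gives a short route to
a $q$-independent estimate of the kind first proved in~\cite{wkloc}. Let
$\phi_y(x)=1/|x-y|$ in $\mathbb R^3$, and let $\Loc$ and $\Mp$ denote Taylor
polynomials of the indicated total degree in $x$ and $y$, respectively. These
agree with the usual spherical harmonic expansions, whose terms of order $k$ are
homogeneous polynomials of degree $k$ in the displacement being expanded.

\begin{proposition}[Truncating a chain in three dimensions]
If $y,s,t,c,x\in\mathbb R^3$ satisfy~\eqref{eq:geometry}, then for all
$m,n\in\{0,1,\dots,\infty\}$ and all integers $q\ge0$,
\[
  \bigl|\Loc_c^q\phi_y(x)-\Loc_c^q\Loc_t^n\Mp_s^m\phi_y(x)\bigr|
  \le\frac1{R-r_s-r_t}
  \left[\Bigl(\frac{r_s}{R-r_t}\Bigr)^{m+1}
       +\Bigl(\frac{r_t}{R-r_s}\Bigr)^{n+1}\right],
\]
where a term with infinite exponent is zero.
\end{proposition}

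\begin{proof}
Rotate so that $t-s=(0,0,D)$ with $D\ge R$. The linear forms
$\lambda_\vartheta(\xi)=\xi_3+\mathrm i(\xi_1\cos\vartheta+\xi_2\sin\vartheta)$
satisfy $|\lambda_\vartheta(\xi)|\le|\xi|$ on $\mathbb R^3$. We use the classical
integral (cf.~\cite[Chapters~15 and~18]{ww})
\[
  \frac1{|\xi|}=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{\lambda_\vartheta(\xi)}
  \qquad(\xi_3>0).
\]
Take $\xi=x-y$, whose third component is at least $D-r_s-r_t>0$. With
$u=\lambda_\vartheta(y-s)/D$ and $v=\lambda_\vartheta(t-x)/D$, this gives
\[
  \phi_y(x)=\frac1{2\pi D}\int_0^{2\pi}
  \sum_{i,j\ge0}\binom{i+j}{i}u^iv^j\,d\vartheta .
\]
The series converges uniformly in $\vartheta$ and on complex neighborhoods of the
expansion centers, so Taylor polynomials may be formed term by term under the
integral. As in~\eqref{eq:deleted}, the intermediate expansions delete the terms
with $i>m$ or $j>n$. Splitting $t-x=(t-c)+(c-x)$ as in~\eqref{eq:binomial} gives
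$|\Loc_c^q[v^j]|\le(r_t/R)^j$, and $|u|\le r_s/R$. The claim now follows from
$1/D\le1/R$ and the identity
\[
  \sum_{i>m}\sum_{j\ge0}\binom{i+j}{i}U^iV^j
  =\sum_{i>m}\frac{U^i}{(1-V)^{i+1}}
  =\frac1{1-U-V}\Bigl(\frac U{1-V}\Bigr)^{m+1}
\]
for $U=r_s/R$ and $V=r_t/R$, together with its symmetric counterpart.
\end{proof}

\end{document}
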